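# A Sharp Localization Threshold for Eigenvector Centrality in Sparse Multilayer Network Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* Regression on multilayer eigenvector centrality presumes that the leading eigenvector of the supra-adjacency matrix is spread over the nodes. We determine when this is so in sparse random multilayer networks on $N$ nodes. Ties are independent, have comparable probabilities, and may each involve boundedly many layers. The interlayer coupling is any symmetric nonnegative matrix with constant row sums. We assume that mean degrees are bounded away from zero, that they and the number of layers grow slowly (any power of $\log N$ is allowed), and that the population centralities are comparable. An explicit variational quantity $I_N$ then decides the question. If $I_N\ge(1+\epsilon)\log N$, every entry of the unit leading eigenvector is at most $N^{-1/2+o(1)}$ with high probability. If $I_N\le(1-\epsilon)\log N$, its entries sum to $N^{o(1)}$. For identity-coupled multiplexes with a bounded degree parameter $d\ge1$, the transition occurs at $(1+1/d)\sqrt{\log N/\log\log N}$ layers. Across the transition, with Gaussian errors and the usual scaling, the optimal error for the coefficient of community-based centrality jumps from $N^{-1/2+o(1)}$ to $N^{o(1)}$.

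*Key words and phrases:* Centrality Measures, Eigenvector Localization, Multilayer Networks, Network Regression, Sparse Random Matrices.

## 1. Introduction

A multilayer network records several kinds of relationship among the same nodes, and the leading eigenvector of its supra-adjacency matrix combines them into one centrality measure. Individual layers are often sparse. In a single sparse network, eigenvector centrality can collapse onto a hub and its neighbors (Martin, Zhang and Newman, 2014). One reason to combine layers is the hope that together they describe the population better than any one of them does.

In this paper, we determine how many layers, and how much coupling, this requires. The question arises from Han, Wang and Ying (2023), who regress a response on the average centrality of each node's community in their CC-MNetR model. Their theory assumes that every node has centrality of order at least $N^{-1/2}$ and, under measurement error, that the spectral gap is much larger than $\sqrt N$. Their simulations use dense block-model layers joined by identity matrices. When the layers have bounded degree and there are $o(\log N)$ of them, the realized network has nodes of zero centrality and the mean network has a bounded gap. Their results then give no information.

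The single-layer problem is well understood. Write $\Lambda_N=\sqrt{\log N/\log\log N}$. Krivelevich and Sudakov (2003) show that the leading eigenvalue of an Erdős–Rényi graph is asymptotically the larger of the mean degree and the square root of the maximum degree. The two cross at mean degree $\sqrt2\Lambda_N$. Benaych-Georges, Bordenave and Knowles (2019, 2020) study inhomogeneous graphs, and Alt, Ducatez and Knowles (2021, 2023) describe the extreme eigenvalues and localized eigenvectors in detail. Cai (2022) identifies degrees of order $\Lambda_N$ as the boundary for consistent least squares regression on eigenvector centrality.

For multilayer networks, localization has been studied numerically and through expansions in the coupling strength (de Arruda et al., 2017, 2020; Taylor, Porter and Mucha, 2021). To our knowledge, no sharp threshold for localization on nodes has been proved. Applying the single-layer theory to each layer, or to their sum, gives the wrong answer. A hub can place its ties in one layer or spread them over many, and the coupling determines which arrangement matters.

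We make three contributions, under the assumptions of Section 3.1: (1) a sharp criterion that separates complete delocalization from complete localization; (2) closed-form thresholds for complete coupling, for temporal coupling and for ties shared between layers; and (3) the corresponding thresholds for CC-MNetR, with and without measurement error.

Section 2 sets up the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary material.

## 2. Methodology

### 2.1 Sparse multilayer networks

There are $N$ nodes and $L$ layers. Let $\Omega$ be a symmetric nonnegative $L\times L$ matrix, the *coupling* between the copies of a node. Let $\{M_a\}_{a\in\mathcal P}$ be nonzero symmetric nonnegative $L\times L$ matrices, the *patterns* that a tie between two nodes can have.

**Definition 1.** For $a\in\mathcal P$, let $A^{(a)}$ be a symmetric $N\times N$ matrix with zero diagonal. The entries $A^{(a)}_{ij}$, for $i<j$ and $a\in\mathcal P$, are independent Bernoulli variables with means $p^{(a)}_{ij}$. The supra-adjacency matrix and its mean are
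$$
B=\Omega\otimes I+A,\qquad A=\sum_{a\in\mathcal P}M_a\otimes A^{(a)},\qquad B_0=\mathbb EB. \tag{2.1}
$$

The pattern $e_\ell e_\ell^\top$ is a tie within layer $\ell$. If these are the only patterns, we call the network a *multiplex*. Taking $\Omega=\mathbf 1\mathbf 1^\top-I$ then gives the multiplex of Han, Wang and Ying (2023). The pattern $e_\ell e_\ell^\top+e_me_m^\top$ is a tie shared by two layers, which makes the layers dependent. The pattern $e_\ell e_m^\top+e_me_\ell^\top$ is an interlayer tie.

### 2.2 Eigenvector centrality and the cost of a hub

Let $\hat v=\operatorname{vec}(\hat V)$ and $v=\operatorname{vec}(V)$ be nonnegative unit leading eigenvectors of $B$ and $B_0$, with $\hat V,V\in\mathbb R^{N\times L}$. If $\hat v$ is not unique, any choice is allowed. Suppose that every row of $\Omega$ sums to $h$, and put
$$
d=\lambda_1(B_0)-h,\qquad G_s=(h+s-\Omega)^{-1}\quad(s>0),\qquad d_{\rm eff}=\frac1{\max_\ell\,(G_d)_{\ell\ell}} .
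$$
For a multiplex with identically distributed Erdős–Rényi layers, $d$ is the mean degree of one layer. We call $d_{\rm eff}$ the *effective degree*. It satisfies $d\le d_{\rm eff}\le\min(dL,d+h)$.

**Definition 2.** For $k\in[0,\infty)^{\mathcal P}$, let $H(k)=\sum_ak_a\log(1+k_a/d)$. The *hub cost* at level $s$ is
$$
I_N(s)=\min\Big\{H(k):\ \lambda_1\Big(\Omega+\sum_ak_aM_aG_sM_a\Big)\ge h+s\Big\}, \tag{2.2}
$$
and we write $I_N=I_N(d)$.

To interpret (2.2), consider a star with $k_a$ ties of pattern $a$. Eliminating its leaves shows that the constraint asks for an eigenvalue of at least $h+s$. A given node is the center of such a star with probability roughly $e^{-H(k)}$. The edge probabilities enter (2.2) only through the number $d$.

### 2.3 Multilayer network regression

Node $i$ belongs to a known community $c_i$, and community $r$ has $N_r$ nodes. With the scaling $a_N=\sqrt N$, the community-based centrality of Han, Wang and Ying (2023) is
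$$
\hat Z_i=\frac{\sqrt N}{LN_{c_i}}\sum_{\ell=1}^L\ \sum_{j:\,c_j=c_i}\hat V_{j\ell},
$$
and $Z$ is defined from $V$ in the same way. Let $X$ be a covariate matrix and $P_X$ the projection onto its columns. The CC-MNetR estimator of the centrality effect is
$$
\tilde\beta_Z=\frac{\hat Z^\top(I-P_X)y}{\hat Z^\top(I-P_X)\hat Z}. \tag{2.3}
$$

## 3. Theoretical results

### 3.1 Model assumptions

All network parameters may depend on $N$, while $K$ is a fixed constant. The conditions are required for all large $N$.

**Assumption 1. (Sparsity)** There is $d_0\ge1$ such that $d_0/K\le Np_{ij}^{(a)}\le Kd_0$ for all $a$ and $i\ne j$, and $Ld_0\le\exp\{(\log N)^{1/10}\}$.

This includes block models and graphons whose probabilities are comparable, and they may differ from layer to layer.

**Assumption 2. (Interlayer Structure)** The rows of $\Omega$ have a common sum $h$. Every $e_\ell e_\ell^\top$ is a pattern. Each pattern has at most $K$ nonzero rows and entries at most $K$. For each $\ell$, row $\ell$ is nonzero in at most $K$ patterns.

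No bound is placed on $h$. Assumptions 1 and 2 imply $d\asymp d_0$.

**Assumption 3. (Population Centrality)** The largest entry of $v$ is at most $K$ times the smallest.

This excludes localization that is already present in the mean network. It holds for every multiplex with identically distributed layers, since $v$ can then be taken constant across layers.

**Assumption 4. (Design and Noise)** The communities are nonrandom and $N_r\ge N/K$. The rows of $X$ are i.i.d. from a fixed law with mean zero and nonsingular covariance. The errors $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma_y^2)$ with fixed $\sigma_y>0$, and $X$, $\varepsilon$ and $B$ are independent.

Some conclusions also use the following condition, for a constant $c>0$:
$$
\lambda_1(B_0)-\lambda_2(B_0)\ge cd. \tag{3.1}
$$

### 3.2 The localization threshold

We speak of the *delocalized regime* if $\liminf I_N/\log N>1$, and of the *localized regime* if $\limsup I_N/\log N<1$.

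**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(i) In the delocalized regime, $\|\hat v\|_\infty=N^{-1/2+o_P(1)}$ and $\lambda_1(B)=h+d+o_P(d)$. If (3.1) also holds, then $\|\hat v-v\|_2\to0$ in probability.*

*(ii) In the localized regime, $\|\hat v\|_1=N^{o_P(1)}$.*

*(iii) Fix $\epsilon>0$ and let $s\ge(1+\epsilon)d$ be nonrandom. With probability tending to one, $\lambda_1(B)<h+s$ if $I_N(s)\ge(1+\epsilon)\log N$, and $\lambda_1(B)>h+s$ if $I_N(s)\le(1-\epsilon)\log N$.*

Since $\|\hat v\|_1\|\hat v\|_\infty\ge1$, the effective support size $\|\hat v\|_1^2$ jumps from $N^{1-o_P(1)}$ to $N^{o_P(1)}$. No intermediate exponent occurs off the critical window. We next evaluate the criterion.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and fix $\epsilon>0$.*

*(i) **(Any Coupling)** Every multiplex satisfies*
$$
d_{\rm eff}^2\log(1+d_{\rm eff})\le I_N\le d_{\rm eff}^2\log(1+d_{\rm eff}^2/d).
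$$
*It is in the localized regime if $d_{\rm eff}\le(1-\epsilon)\Lambda_N$, and in the delocalized regime if $d_{\rm eff}\ge(\sqrt2+\epsilon)\Lambda_N$.*

*(ii) **(Complete Coupling)** Let $\Omega=\omega(\mathbf 1\mathbf 1^\top-I)$ with $\omega>0$. Then $d_{\rm eff}=d(d+\omega L)/(d+\omega)$. For a multiplex with $d_{\rm eff}\to\infty$,*
$$
I_N\sim\min\big\{d_{\rm eff}^2\log(1+d_{\rm eff}^2/d),\ \ dL\,d_{\rm eff}\log(1+d_{\rm eff})\big\}.
$$

*(iii) **(Critical Number of Layers)** Take complete coupling with $\omega$ fixed and $d_0$ bounded. Split the layers into groups of a fixed size $q\ge1$. Let the patterns be the $e_\ell e_\ell^\top$ and, if $q>1$, their sums over each group. Then Assumption 3 holds. Put*
$$
L_c=\max\Big\{b,\sqrt{2qb/d}\Big\}\,\Lambda_N,\qquad b=\frac qd+\frac1\omega .
$$
*The regime is localized if $L\le(1-\epsilon)L_c$. It is delocalized, and (3.1) holds, if $L\ge(1+\epsilon)L_c$.*

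*(iv) **(Temporal Coupling)** Consider a multiplex with identically distributed layers, bounded $d_0$ and $L/\Lambda_N\to\infty$. Let $\Omega$ be $\omega$ times the adjacency matrix of a cycle, and put $\omega_c=\Lambda_N^2/(2d)$. The regime is localized if $\omega\le(1-\epsilon)\omega_c$, and delocalized if $\omega\ge(1+\epsilon)\omega_c$.*

For $q=\omega=1$ and $d\ge1$, part (iii) gives $L_c=(1+1/d)\Lambda_N$. The single-layer criterion, applied to the sum of the layers, would give $\sqrt2\Lambda_N/d$ instead.

The two terms in (ii) are the costs of a hub confined to one layer and of a hub spread evenly over all layers. In (iii) with $q=1$, the first is cheaper when $d>\omega$ and the second when $d<\omega$. Parts (iii) and (iv) show that both constants in (i) are attained.

Part (iii) also measures the effect of dependence between layers. For given $d$, the threshold depends on how many layers can share a tie. It does not depend on the fraction of ties that are shared, as long as that fraction stays positive.

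### 3.3 Regression without measurement error

Here the response depends on the centrality of the realized network.

**Theorem 3.** *Suppose Assumptions 1–4 hold and $y=X\beta_X+\hat Z\beta_Z+\varepsilon$. Given $B$ and $X$, the estimator $\tilde\beta_Z$ has law $\mathcal N(\beta_Z,\sigma_N^2)$, where $\sigma_N^2$ is the conditional minimax mean squared error for $\beta_Z$ over all $(\beta_X,\beta_Z)$. We have $\sigma_N=N^{-1/2+o_P(1)}$ in the delocalized regime and $\sigma_N=N^{o_P(1)}$ in the localized regime.*

In the localized regime, therefore, no estimator attains a polynomial rate in the minimax sense, even though the network is observed exactly.

### 3.4 Regression with measurement error

Now the response depends on the mean network, and $B=B_0+E_0$ is a noisy measurement of it.

**Theorem 4.** *Suppose Assumptions 1–4 hold and $y=X\beta_X+Z\beta_Z+\varepsilon$ with fixed coefficients.*

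*(i) In the delocalized regime, under (3.1), $\tilde\beta_Z\to\beta_Z$ in probability.*

*(ii) In the localized regime, if $\beta_Z\ne0$, then $|\tilde\beta_Z|=N^{1/2+o_P(1)}$.*

In the setting of Theorem 2(iii), $L_c$ is thus the sharp threshold for the consistency of CC-MNetR. Above it, consistency holds with a bounded spectral gap and with bounded degree in every layer.

## 4. Concluding remarks

Combining sparse layers removes localization when the coupling raises the effective degree to a sufficiently large multiple of $\Lambda_N$. Since $d_{\rm eff}\le d+h$, adding layers does not help if the degree and the total coupling per layer stay bounded.

The results have several limits. We do not treat the critical window $I_N\sim\log N$, polynomially many layers, or heavy-tailed expected degrees. The conclusion $\|\hat v-v\|_2\to0$ needs (3.1), which can fail for long temporal networks. Theorem 4(ii) concerns the estimator (2.3) and does not rule out other estimators. Finally, $\Lambda_N$ grows very slowly, so the constants should not be read as finite-sample cutoffs.

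# Supplementary Material

## S1. Proof of the results in Section 3

We use the Birman–Schwinger principle to turn $B$ into a sparse graph with matrix weights. The star decomposition in Lemma 4 follows Krivelevich and Sudakov (2003). Lemma 3 adapts the nonbacktracking method of Benaych-Georges, Bordenave and Knowles (2020), in the quadratic-form version of Alt, Ducatez and Knowles (2021). Ihara–Bass formulas with matrix weights appear in Bordenave and Collins (2019). We prove the versions that we need.

### S1.1 Notation and preliminary facts

We write "whp" for "with probability tending to one". Constants $c,C>0$ may depend on $K$ and on the fixed parameters of a statement. Vectors are divided into node blocks $\xi_i\in\mathbb R^L$, matrices are divided into $L\times L$ blocks such as $A_{ij}$, and an $L\times L$ matrix acts on every node block. The symbol $\le$ is entrywise, $\preceq$ is the semidefinite order, and $\|\cdot\|$ is the Euclidean or operator norm.

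Let $s\ge d$ be nonrandom, and write $G=G_s$ and $g=\max_\ell G_{\ell\ell}$. The entries of $G$ lie in $[0,g]$, and its row sums and norm equal $1/s$. Put $\bar A=\mathbb EA$ and
$$
W_a=G^{1/2}M_aG^{1/2},\qquad T=G^{1/2}AG^{1/2},\qquad \bar T=G^{1/2}\bar AG^{1/2}.
$$
By Assumptions 1 and 2, the row sums of $\sum_aM_aGM_a$ are at most $Cg$, and those of $\bar A_{ij}$ are at most $Cd/N$. Hence
$$
\|W_a\|\le Cg,\qquad \Big\|\sum_aW_a^2\Big\|\le Cg/d,\qquad \|\bar T_{ij}\|\le C/N. \tag{S1}
$$

The matrix $T$ is similar to the nonnegative matrix $GA$. Therefore
$$
\|T\|=\lambda_1(T)=\max_y\frac{y^\top Ay}{y^\top G^{-1}y},
$$
and $\lambda_1(B)-h-s$ has the sign of $\|T\|-1$. The same holds for $B_0$ and $\bar T$, and after deleting any set of nodes.

Let $\tau(k)=\|\sum_ak_aW_a^2\|$. The constraint in (2.2) is $\tau(k)\ge1$. Since $H(xk)\le x^2H(k)$ for $x\ge1$,
$$
\tau(k)\ge x,\quad 0<x\le1\quad\Longrightarrow\quad H(k)\ge x^2I_N(s). \tag{S2}
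$$
For $s'\ge s$ we have $(s/s')G_s\preceq G_{s'}\preceq G_s$. Displaying the level as a subscript, this gives $(s/s')^2\tau_s\le\tau_{s'}\le\tau_s$ and
$$
\|T_{s'}\|\ge(s/s')\|T_s\|,\qquad I_N(s)\le I_N(s')\le(s'/s)^4I_N(s). \tag{S3}
$$
Thus $I_N(s)$ is continuous and nondecreasing. It tends to infinity with $s$, because then $W_a\to0$.

Let $k_i=(k_{ia})_a$ count the ties of each pattern at node $i$, and put $\tau_i=\tau(k_i)$. Let $\Gamma$ be the multigraph of all ties and $D=\exp\{2(\log N)^{1/10}\}=N^{o(1)}$. Whp:

- **(G1)** All degrees in $\Gamma$ are at most $D$.
- **(G2)** Any $n\le(\log N)^2$ nodes span at most $2n$ ties, and any $n\le5$ nodes span at most $n$ ties.

Here (G1) is a Chernoff bound. For (G2), the probability that some $n$ nodes span $e$ ties is at most $N^n(n^2D/N)^e$.

By (G2), no pair carries three ties and each node meets at most one double tie. Hence, uniformly in $i$,
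$$
\Big\|\sum_jT_{ij}^2\Big\|=\tau_i+O(g^2),\qquad \|T\|^2\ge\tau_i-O(g^2). \tag{S4}
$$

### S1.2 Five lemmas

Throughout this subsection, $s\ge d$ and $I_N(s)\ge\alpha\log N$ for a fixed $\alpha>0$.

**Lemma 1.** *(a) For large $N$, $g\le(\log N)^{-2/5}$.*

*(b) For fixed $x\in(0,1]$, $\max_i\mathbb P(\tau_i\ge x)\le N^{-\alpha x^2+o(1)}$.*

*(c) If $x\ge1$ is fixed and $\limsup x^2I_N(s)/\log N<1$, then whp $\max_i\tau_i\ge x-o(1)$.*

*Proof.* Choose $\ell$ with $G_{\ell\ell}=g$. Placing $g^{-2}$ ties on $e_\ell e_\ell^\top$ is feasible, so
$$
I_N(s)\le g^{-2}\log(1+g^{-2}/d). \tag{S5}
$$
This proves (a).

Put $m=(\log N)^{1/4}$, and obtain $k^+$ from $k$ by setting to zero the coordinates that are at most $md$. By (S1), $\tau(k^+)\ge\tau(k)-Cmg=\tau(k)-o(1)$. Let $\mathcal J$ be the set of nonnegative integer vectors whose nonzero coordinates exceed $md$. Uniformly over $j\in\mathcal J$,
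$$
\mathbb P(k_i\ge j)\le\prod_{a:\,j_a>0}(Cd/j_a)^{j_a}=e^{-(1+o(1))H(j)}.
$$
Since $|\mathcal P|\le KL$, for each fixed $\eta>0$,
$$
\sum_{j\in\mathcal J}e^{-\eta H(j)}=\Big(1+\sum_{n>md}e^{-\eta n\log(1+n/d)}\Big)^{|\mathcal P|}\to1 .
$$
If $\tau_i\ge x$, then $k_i^+\in\mathcal J$ and, by (S2), $H(k_i^+)\ge(x^2-o(1))\alpha\log N$. A union bound, followed by $\eta\downarrow0$, gives (b).

For (c), let $k$ attain (2.2), and let $j$ be $(xk)^+$ rounded up. Then $\tau(j)\ge x-o(1)$ and $H(j)\le(1+o(1))x^2I_N(s)$. In particular $j_a=O(\log N)$.

Split the nodes into two halves. For each node of the first half, count only its ties to the second half. These counts are independent over nodes and patterns, and each dominates a $\mathrm{Bin}(\lfloor N/2\rfloor,d_0/(KN))$ variable. A given node therefore has counts at least $j$ with probability at least
$$
\prod_{a:\,j_a>0}(cd/j_a)^{j_a}e^{-Cd}=e^{-(1+o(1))H(j)}\ge N^{-1+c}.
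$$
Whp some node does. $\square$

The next lemma shows that unusual nodes do not form large clusters.

**Lemma 2.** *Let $\zeta_i$ be a nondecreasing function of the ties at $i$ that changes by at most $Cg$ when one tie is removed. Fix $b'<b$, and suppose $\mathbb P(\zeta_i\ge b')\le\pi$ for all $i$. Let $r,n$ satisfy*
$$
rg\to0,\qquad rn\le(\log N)^2,\qquad ND^{2rn}\pi^{n/2}\to0 .
$$
*Then whp no connected set of at most $rn$ nodes contains $n$ nodes with $\zeta_i\ge b$.*

*Proof.* By (G2), such a set spans at most $2rn$ ties. At least $n/2$ of the $n$ nodes thus have at most $8r$ ties inside it. These nodes satisfy $\zeta_i\ge b'$ when only the ties leaving the set are counted. For a fixed set, these events are independent of each other and of the ties inside, and each has probability at most $\pi$.

By Cayley's formula, the expected number of connected sets of size $p$ is at most $N(eD)^p$, and each has $2^p$ subsets. Summing over $p\le rn$ gives the bound $ND^{2rn}\pi^{n/2}$. $\square$

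**Lemma 3.** *For fixed $t>0$, whp every $\xi$ satisfies*
$$
\xi^\top(T-\bar T)\xi\le\sum_i\big(t+2\tau_i/t+o(1)\big)\|\xi_i\|^2 .
$$

*Proof.* Let $\tilde A_{ij}=A_{ij}$ if the pair carries at most two ties, and $\tilde A_{ij}=0$ otherwise. Put $Y=G^{1/2}(\tilde A-\mathbb E\tilde A)G^{1/2}$. The blocks $Y_{ij}=Y_{ji}$ are symmetric, centered and independent over pairs, with norm at most $Cg$. Whp $\tilde A=A$, so that $\|T-\bar T-Y\|=o(1)$. By (G1) and (S4), also $\|\sum_jY_{ij}^2\|=\tau_i+o(1)$ uniformly in $i$. It therefore suffices to prove
$$
Y\preceq t+\frac2t\operatorname{diag}\Big(\sum_jY_{ij}^2\Big). \tag{S6}
$$

**Step 1: the weight of a walk.** Consider a closed walk $i_0,\dots,i_{2n}=i_0$ that uses $e$ distinct pairs. The expected trace of $\prod_uY_{i_{u-1}i_u}$ vanishes unless each pair is used at least twice, in which case $e\le n$. The trace is bounded in absolute value by $\mathbf 1^\top P_1\cdots P_{2n}\mathbf 1$, where
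$$
P_u=G\big(\tilde A_{i_{u-1}i_u}+\mathbb E\tilde A_{i_{u-1}i_u}\big)\ge0 .
$$
We always have $P_u\mathbf 1\le Cg\mathbf 1$, and also $\mathbb EP_u\mathbf 1\le(C/N)\mathbf 1$.

Remove the factors one at a time from the right. If the pair has occurred earlier in the walk, use the first bound. Otherwise $P_u$ is independent of the remaining factors, and we use the second. This gives
$$
\Big|\mathbb E\operatorname{tr}\prod_uY_{i_{u-1}i_u}\Big|\le LN^{-e}(Cg)^n. \tag{S7}
$$

**Step 2: the nonbacktracking operator.** On families $f_{ij}\in\mathbb R^L$ indexed by ordered pairs, define $(\mathcal Bf)_{ij}=\sum_{l\ne i,j}Y_{jl}f_{jl}$. Then $\mathbb E\|\mathcal B^n\|_F^2$ is at most $N$ times the sum of the left side of (S7) over closed walks that backtrack only at times $0$ and $n$.

Let the graph of a contributing walk have $e+1-\gamma$ vertices. It has at most two leaves, and $\sum(\deg-2)=2\gamma-2$. Its degrees are thus at most $2\gamma+2$, so it carries at most $(2\gamma+2)^{2n}$ walks from $i_0$.

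Suppressing the vertices of degree two other than $i_0$ leaves at most $3\gamma+2$ edges. Each is described by its endpoints and its length. Up to isomorphism, there are therefore at most $(2n)^{9\gamma+6}$ such rooted graphs, and each has at most $N^{e+1-\gamma}$ labelings.

Take $n=\lfloor\log N\rfloor$, so that $(2n)^9/N\le\exp(-n/2)$. Then
$$
\mathbb E\|\mathcal B^n\|_F^2\le N^2L(2n)^6(Cg)^n\sum_{\gamma=0}^n\big\{\exp(-\gamma/2)(2\gamma+2)^2\big\}^n\le N^3(C'g)^n .
$$
By Markov's inequality, whp the spectral radius of $\mathcal B$ is $O(\sqrt g)$, and so less than $t$.

**Step 3: the Ihara–Bass formula.** For $u\ge t$, let $\Phi(u)$ be the symmetric matrix with blocks
$$
\Phi_{ii}=I+\sum_jY_{ij}^2(u^2-Y_{ij}^2)^{-1},\qquad \Phi_{ij}=-uY_{ij}(u^2-Y_{ij}^2)^{-1}.
$$
Suppose $\Phi(u)\xi=0$, and put $f_{ij}=(u^2-Y_{ij}^2)^{-1}(u\xi_j-Y_{ij}\xi_i)$. Then $\sum_jY_{ij}f_{ij}=\xi_i$, and so $(\mathcal Bf)_{ij}=\xi_j-Y_{ij}f_{ji}=uf_{ij}$. Step 2 forces $f=0$, and hence $\xi=0$. Since $\Phi(u)\to I$ as $u\to\infty$, continuity gives $\Phi(t)\succ0$.

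The off-diagonal blocks of $Y+t\Phi(t)$ are $-Y_{ij}^3(t^2-Y_{ij}^2)^{-1}$. For symmetric $S$, we have $2\xi_i^\top S\xi_j\le\xi_i^\top|S|\xi_i+\xi_j^\top|S|\xi_j$, where $|S|=(S^2)^{1/2}$. Thus
$$
Y\preceq Y+t\Phi(t)\preceq t+\operatorname{diag}\Big(\sum_jY_{ij}^2(t-|Y_{ij}|)^{-1}\Big).
$$
As $\|Y_{ij}\|\le t/2$ for large $N$, this proves (S6). $\square$

**Lemma 4.** *Fix $x\in(0,1)$ and $t\in(0,\sqrt x)$, and let $U=\{i:\tau_i>x\}$. Whp there is a set $J$ of nodes such that every $\xi$ vanishing on $U$ satisfies*
$$
\xi^\top T\xi\le\xi^\top\bar T\xi+\sqrt x\,\|\xi_J\|^2+4t\|\xi\|^2, \tag{S8}
$$
$$
\xi^\top\bar T\xi\le\|\bar T\|\,\|\xi_{J^c}\|^2+t\|\xi\|^2. \tag{S9}
$$

*Proof.* Let $F=\{i:\tau_i>t^2\}$, and let $J$ consist of $F$ and its neighbors. By Lemma 1(b) and (G1), whp $|J|\le N^{1-c}$. By (S1), the part of $\bar T$ with a row or column in $F$, or in $J$, has norm $O(\sqrt{|J|/N})=o(1)$. This proves (S9). Together with Lemma 3, it also gives
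$$
\xi_{F^c}^\top T\xi_{F^c}\le\xi^\top\bar T\xi+(3t+o(1))\|\xi\|^2 .
$$

It remains to treat the ties that meet $F$. Apply Lemma 2 with $\zeta_i=\tau_i$, $b=t^2$, $b'=t^2/2$, $\pi=N^{-c}$, $r=3$ and a large constant $n$. Whp every node has fewer than $n$ members of $F$ within distance two.

Set aside each adjacent pair $\{i,j\}$ with $i\in F$ for which $j$ lies in $F$ or has a second neighbor in $F$. By (G2), two nodes have at most two common neighbors. The pairs set aside thus form a graph of degree at most $3n$, and their part of $T$ has norm $O(g)$.

The remaining pairs form disjoint stars inside $J$, with centers in $F$. By (S4), the star centered at $i$ has norm at most $\sqrt{\tau_i}+O(g)$. Stars centered in $U$ do not contribute to $\xi^\top T\xi$. This proves (S8). $\square$

The last lemma turns this spectral bound into an entrywise one. It gives both halves of Theorem 1.

**Lemma 5.** *Fix $\epsilon>0$ and $x\in(0,1)$, and suppose $s\ge(1+\epsilon)d$. Let $B'$ be obtained from $B$ by deleting the nodes of $U=\{i:\tau_i>x\}$. Whp $\lambda_1(B')<h+s$, and $f=s(h+s-B')^{-1}\mathbf 1$ satisfies*
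$$
\mathbf 1\le f\le D^4\mathbf 1 .
$$

*Proof.* Let $\psi$ be a multiple of $v$ with entries in $[1,K]$, and put $3\delta=\epsilon/\{(1+\epsilon)K\}$. The eigenvalue equation of $B_0$ gives
$$
G\bar A\psi=\psi-(s-d)G\psi\le(1-3\delta)\psi. \tag{S10}
$$
Hence $\|\bar T\|\le1-3\delta$. Let primes denote deletion of $U$. Lemma 4 with small $t$ gives $\|T'\|\le1-c$, so $\lambda_1(B')<h+s$.

Put $Q=GA'\ge0$. By (G1), $Q\psi\le CD\psi$, and
$$
\sum_{p\ge0}Q^p=I+G^{1/2}(I-T')^{-1}G^{1/2}A'\quad\text{has entries at most }CD. \tag{S11}
$$
Since $f=\sum_pQ^p\mathbf 1$, we have $f\ge\mathbf 1$ and $f\le\psi+Qf$.

Call node $i$ *heavy* if
$$
\zeta_i:=\max_\ell\frac{(GA\psi)_{i\ell}}{\psi_{i\ell}}\ge1-\delta,
$$
and *light* otherwise. Each ratio is a sum of independent terms in $[0,Cg]$, with mean at most $1-3\delta$ by (S10). Bernstein's inequality and Lemma 1(a) give
$$
\mathbb P(\zeta_i\ge1-2\delta)\le Le^{-c/g}\le\exp\{-(\log N)^{1/3}\}.
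$$
Put $r=\lceil(\log N)^{1/5}\rceil$ and $n=\lceil\log N\rceil$. Form clusters by linking heavy nodes whose distance in $\Gamma$ is at most $r$. By Lemma 2, whp every cluster has fewer than $n$ nodes.

Let $\mu$ be the largest ratio $f_{i\ell}/\psi_{i\ell}$. If it is attained at a light node, then $\mu\le1+(1-\delta)\mu$, and we are done.

Otherwise it is attained in a cluster. Let $\mathcal C$ be the part of that cluster outside $U$. Starting from $\mathcal C$, iterate $f\le\psi+Qf$ for $r$ steps, stopping each walk when it first returns to $\mathcal C$. Every node visited before the return is light, since no other cluster lies within distance $r$. Relative to $\psi$, the first step multiplies weights by at most $CD$, and each later step by at most $1-\delta$. Therefore
$$
f_{\mathcal C}\le\mathcal Rf_{\mathcal C}+CD\big\{\delta^{-1}+(1-\delta)^{r-1}\mu\big\}\psi_{\mathcal C},
$$
where $\mathcal R$ sums the weights of the stopped walks.

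Distinct concatenations of stopped walks are distinct walks. So $\sum_p\mathcal R^p$ is bounded entrywise by the $\mathcal C\times\mathcal C$ part of the matrix in (S11), which has at most $Ln$ columns. It follows that
$$
\mu\le CD^2Ln\big\{\delta^{-1}+(1-\delta)^{r-1}\mu\big\}.
$$
The coefficient of $\mu$ on the right tends to zero because $r/\log D\to\infty$. Thus $\mu\le CD^2Ln$, which proves the lemma. $\square$

### S1.3 Proof of Theorem 1

**Part (ii).** Fix $\alpha<1$ larger than $\limsup I_N/\log N$. Choose $s_0\ge d$ with $I_N(s_0)=\alpha\log N$, and fix $\eta>0$ with $(1+2\eta)^4\alpha<1$. Lemma 1(c) with $x=(1+2\eta)^2$, together with (S4), gives $\|T_{s_0}\|\ge1+2\eta-o(1)$ whp. Put $s=(1+\eta)s_0$. By (S3), whp $\|T_s\|>1$, that is,
$$
\lambda_1(B)>h+s. \tag{S12}
$$

Apply Lemma 5 at level $s$ with $x=\alpha$. Lemma 1(b) gives $|U|\le N^{1-\alpha^3+o(1)}$ whp. The eigenvalue equation outside $U$ reads
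$$
\hat v_{U^c}=(\lambda_1(B)-B')^{-1}A_{U^cU}\hat v_U .
$$
The resolvent of the nonnegative matrix $B'$ decreases entrywise above its spectrum. So (S12) and (G1) give
$$
\|\hat v\|_1\le\|\hat v_U\|_1+s^{-1}f^\top A_{U^cU}\hat v_U\le CD^5\sqrt{L|U|}\le N^{(1-\alpha^3)/2+o(1)} .
$$
Since $\|\hat v\|_1\ge1$ and $\alpha$ can be taken arbitrarily close to one, (ii) follows.

**Part (iii).** If $I_N(s)\ge(1+\epsilon)\log N$, choose $x<1$ with $(1+\epsilon)x^2>1$. Then $U$ is empty whp by Lemma 1(b), and Lemma 5 gives $\lambda_1(B)<h+s$. If $I_N(s)\le(1-\epsilon)\log N$, run the argument for (S12) with $\alpha=1-\epsilon/2$. The resulting $s_0$ exceeds the given level, which proves the lower bound.

**Part (i).** Fix $\alpha>1$ and $x<1$ with $I_N\ge\alpha\log N$ and $\alpha x^2>1$. Whp $U$ is empty at level $d$, and hence at all higher levels.

*Step 1: the eigenvalue.* The centered variable $v^\top(A-\bar A)v$ has variance $O(d/(NL))$. Thus $\lambda_1(B)\ge h+d-o_P(1)$. Part (iii) gives the matching upper bound.

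*Step 2: convergence.* Work at level $d$, where $\|\bar T\|=1$. Put $\xi=G^{-1/2}\hat v$, so that $\|\xi\|^2\ge d$. By Step 1,
$$
\xi^\top T\xi=\|\xi\|^2+\lambda_1(B)-h-d=(1+o_P(1))\|\xi\|^2 .
$$
Combining (S8) and (S9) gives $(1-\sqrt x)\|\xi_J\|^2\le6t\|\xi\|^2$ whp. Then (S8) gives $\xi^\top\bar T\xi\ge(1-Ct)\|\xi\|^2$, with $C$ independent of $t$. Also $\xi^\top\bar T\xi=\hat v^\top\bar A\hat v\le Cd$. Since $t$ is arbitrary,
$$
\hat v^\top(h+d-B_0)\hat v=\|\xi\|^2-\xi^\top\bar T\xi=o_P(d).
$$
Under (3.1), this implies $(\hat v^\top v)^2\to1$. Both vectors are nonnegative, so $\|\hat v-v\|\to0$ in probability.

*Step 3: the largest entry.* Fix $t$ so small that $c_1=1-\sqrt x-4t>0$. By (S8), $A-\bar A\preceq(1-c_1)G_d^{-1}$, and hence
$$
h+d-B\succeq c_1d-\bar A .
$$
Let $\mathcal E$ be the span of the eigenvectors of $B$ with eigenvalue at least $h+d-c_1d/2$. It contains $\hat v$ whp, and $y^\top\bar Ay\ge c_1d\|y\|^2/2$ for $y\in\mathcal E$. So there is $y\in\mathcal E$ with $\|y\|\le2/(c_1d)$ such that the projection of $\varphi=\bar Ay$ onto $\mathcal E$ is $\hat v$. As $\|\bar A_{ij}\|\le Cd/N$, we have $\|\varphi\|\le C$ and $\|\varphi\|_\infty\le CN^{-1/2}$.

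Put $u=4\log N/(c_1d)$. Whp the eigenvalues outside $\mathcal E$ are below $\lambda_1(B)-c_1d/4$, so
$$
\big\|e^{u(B-\lambda_1(B))}\varphi-\hat v\big\|\le C/N .
$$
Take $f$ from Lemma 5 at level $s=(1+\epsilon)d$, where $B'=B$. Then $Bf\le(h+s)f$. Since $B\ge0$, it follows that $e^{uB}f\le e^{u(h+s)}f$. Also $|\varphi|\le CN^{-1/2}f$ entrywise. Hence whp
$$
\|\hat v\|_\infty\le C/N+CN^{-1/2}D^4e^{2\epsilon du}=N^{-1/2+8\epsilon/c_1+o(1)} .
$$
Here $\epsilon$ is arbitrary and $c_1$ does not depend on it. The bound $\|\hat v\|_\infty\ge(NL)^{-1/2}$ completes the proof. $\square$

### S1.4 Proof of Theorem 2

Throughout, $s=d$ and $g=1/d_{\rm eff}$.

**Part (i).** The upper bound is (S5). If $k$ is feasible, there is a unit vector $u$ with $\sum_\ell w_\ell k_\ell\ge1$, where $w_\ell=\|W_\ell u\|^2$. We have $w_\ell\le g^2$ and $w:=\sum_\ell w_\ell\le g/d$. The function $k\mapsto k\log(1+k/d)$ is increasing and convex, so Jensen's inequality gives
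$$
H(k)\ge g^{-2}\sum_\ell w_\ell k_\ell\log(1+k_\ell/d)\ge g^{-2}\log\Big(1+\frac1{wd}\Big)\ge g^{-2}\log(1+1/g).
$$
The two sufficient conditions follow from $\log\Lambda_N\sim\frac12\log\log N$.

**Part (ii).** Put $z=d+\omega L$. Then $G=z^{-1}(I+\omega\mathbf 1\mathbf 1^\top/d)$, which gives the formula for $d_{\rm eff}$. At a minimizer of (2.2), the leading eigenvalue of $\omega\mathbf 1\mathbf 1^\top+g\operatorname{diag}(k)$ equals $z$. In terms of $x_\ell=gk_\ell/z<1$, this says
$$
\sum_\ell\frac{x_\ell}{1-x_\ell}=\frac d\omega. \tag{S13}
$$
The cost is
$$
H(k)=zd_{\rm eff}\sum_\ell\frac{x_\ell}{1-x_\ell}\,\chi(x_\ell),\qquad \chi(x)=(1-x)\log(1+xzd_{\rm eff}/d),
$$
and $\chi$ is concave on $[0,1]$.

One solution of (S13) has a single nonzero coordinate $x^+=d/(d+\omega)$. Another has all coordinates equal to $x^-=d/z$. Their costs are the two terms in (ii).

In any solution, $x_\ell\le x^+$. For fixed $\eta\in(0,1)$, the coordinates below $\eta x^-$ contribute at most a fraction $\eta$ of the sum in (S13). On $[\eta x^-,x^-]$,
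$$
\chi\ge(1-x^-)\log(1+\eta d_{\rm eff})=(1-o(1))\chi(x^-).
$$
On $[x^-,x^+]$, concavity gives $\chi\ge\min\{\chi(x^-),\chi(x^+)\}$. Letting $\eta\downarrow0$ proves (ii).

**Part (iii).** Along subsequences with bounded $L$, (S5) shows that $I_N$ is bounded. So let $L\to\infty$.

For $q>1$, we first show that the group patterns suffice. Take a feasible $k$ and delete its coordinates below $d\sqrt L$. By (S1), multiplying by $1+o(1)$ restores feasibility, and now $\sum_ak_a=o(H(k))$. Move every single-layer tie to the pattern of its group. This increases the matrix in (2.2) entrywise. By Jensen's inequality, it raises $H$ by at most $\log(q+1)\sum_ak_a=o(H(k))$.

With group patterns only, the leading eigenvector in (2.2) is constant on groups. The problem is then that of part (ii), with $(L/q,q\omega)$ in place of $(L,\omega)$. Thus, for every $q\ge1$,
$$
I_N\sim\min\Big\{\frac2{b^2},\ \frac d{qb}\Big\}L^2\log L,
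$$
which yields $L_c$.

To verify Assumption 3, let $\bar v_i$ be the average of $v$ over the layers at node $i$. Averaging the eigenvalue equation over layers gives $\bar v_i\asymp N^{-1}\sum_{j\ne i}\bar v_j$, so the $\bar v_i$ are comparable. Moreover,
$$
zv_{i\ell}=\omega L\bar v_i+(\bar Av)_{i\ell},\qquad 0\le(\bar Av)_{i\ell}\le C\|v\|_\infty .
$$
This gives $v_{i\ell}\ge c\bar v_i$. It also gives $\|v\|_\infty\le C\max_i\bar v_i$ when $L$ is large. For bounded $L$, use $v_{i\ell}\le L\bar v_i$ instead.

Finally, the layer-constant vectors form the top eigenspace of $\Omega\otimes I$, which is separated from the rest of its spectrum by $\omega L$, while $\|\bar A\|=O(1)$. As $L\to\infty$, the two leading eigenvalues of $B_0-h$ are therefore within $O(1/L)$ of those of the compression of $\bar A$ to that space. This is an $N\times N$ matrix with off-diagonal entries of order $1/N$. Its spectral gap is bounded below by Doeblin's inequality, which proves (3.1).

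**Part (iv).** If $\omega=0$, then $d_{\rm eff}=d$ and part (i) applies. Otherwise let $\theta\in(0,1)$ solve $\omega(\theta+\theta^{-1})=d+2\omega$. For $0\le j<L$,
$$
G_{\ell,\ell+j}=\frac{\theta^j+\theta^{L-j}}{(1-\theta^L)\sqrt{d^2+4d\omega}},\qquad \sqrt{d^2+4d\omega}=d\,\frac{1+\theta}{1-\theta}.
$$
Hence $G_{\ell,\ell+j}\ge\theta^jg$ and $d_{\rm eff}\le\sqrt{d^2+4d\omega}\le2d/(1-\theta)$.

Fix a small $\eta>0$ and take $n=\lceil\eta d_{\rm eff}/d\rceil\le L$ consecutive layers. All entries of $G$ among them are at least $(1-2\eta)g$. Spreading $d_{\rm eff}^2/(1-2\eta)$ ties evenly over these layers is therefore feasible, and
$$
I_N\le\frac{d_{\rm eff}^2}{1-2\eta}\log\Big(1+\frac{d_{\rm eff}}{\eta(1-2\eta)}\Big).
$$
If $\omega\le(1-\epsilon)\omega_c$, then $d_{\rm eff}^2\le(2-2\epsilon+o(1))\Lambda_N^2$, and a small $\eta$ gives the localized regime.

At $\omega=(1+\epsilon)\omega_c$, we have $\theta^L\to0$ and $d_{\rm eff}^2\sim2(1+\epsilon)\Lambda_N^2$. Since $d_{\rm eff}$ increases with $\omega$, part (i) gives the delocalized regime for this and all larger $\omega$. $\square$

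### S1.5 Proof of Theorems 3 and 4

There are at most $K$ communities, each of size at least $N/K$, and $\hat v\ge0$. Hence $\|\hat Z\|\asymp\|\hat v\|_1/L$. By Theorem 1, $\|\hat Z\|=N^{1/2+o_P(1)}$ in the delocalized regime and $\|\hat Z\|=N^{o_P(1)}$ in the localized regime.

If $u$ is a unit vector independent of $X$, then $\mathbb E\|X^\top u\|^2=O(1)$. Since $X^\top X/N$ has a nonsingular limit, $\|P_Xu\|=o_P(1)$.

In Theorem 3, conditioning on $B$ and $X$ leaves a Gaussian linear model. Least squares is minimax in that model, and its variance is
$$
\sigma_N^2=\frac{\sigma_y^2}{\hat Z^\top(I-P_X)\hat Z}=(1+o_P(1))\frac{\sigma_y^2}{\|\hat Z\|^2}.
$$
This proves Theorem 3.

In Theorem 4, Assumption 3 gives $\|Z\|\asymp\sqrt{N/L}\to\infty$. Substituting the model into (2.3) therefore yields
$$
\tilde\beta_Z=\frac{\|Z\|}{\|\hat Z\|}\Big(\beta_Z\frac{\hat Z^\top Z}{\|\hat Z\|\,\|Z\|}+o_P(1)\Big).
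$$
In case (i), $\|\hat Z-Z\|\le\sqrt{N/L}\,\|\hat v-v\|=o_P(\|Z\|)$, so $\tilde\beta_Z\to\beta_Z$.

In case (ii), $\hat Z$ is nonnegative and constant on communities, and the entries of $Z$ are comparable. Thus $\hat Z^\top Z\ge c\|\hat Z\|\,\|Z\|$. Whp, then, $|\tilde\beta_Z|\asymp\|Z\|/\|\hat Z\|=N^{1/2+o_P(1)}$. $\square$
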